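\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\core}{\mathcal{C}}
\newcommand{\derived}{\mathcal{D}}
\newcommand{\assumed}{\mathcal{A}}
\newcommand{\tree}{\mathcal{T}}
\newcommand{\config}{(\core,\derived,g,z,\tree,\epsilon)}
\newcommand{\egeq}{\succeq_{\epsilon}}
\newcommand{\egt}{\succ_{\epsilon}}
\newcommand{\tgeq}{\succeq_{\epsilon,\tree}}
\newcommand{\tgt}{\succ_{\epsilon,\tree}}
\newcommand{\lexgeq}{\geq_{\mathrm{lex}}}
\newcommand{\lexgt}{>_{\mathrm{lex}}}
\newcommand{\imp}{\rightsquigarrow}
\DeclareMathOperator{\dcn}{dcn}
\DeclareMathOperator{\leaf}{leaf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\runin}[1]{\par\medskip\noindent\emph{#1}}

\begin{document}

\title{A short soundness proof for symmetry and optimality reasoning
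  in integer programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A short soundness proof for symmetry and optimality reasoning}
\institute{}
\maketitle

\begin{abstract}
  We give a short proof that the certification system of van Doornmalen,
  Eifler, Gleixner, and Hojny (2023) for mixed-integer programming is sound.
  Its main theorem justifies dominance-based strengthening for continuous and
  unbounded variables, under an order that compares two solutions at their
  deepest common node in a branching tree.
  We observe that this order is a lexicographic comparison of vectors that
  depend on one solution each.
  Rounding these vectors gives an integer rank, and the theorem follows by
  choosing a solution of largest rank.
  This removes both the case analysis on triples of solutions and the
  argument on infinite subsequences from the original proof, with no
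  additional hypothesis.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider an optimization problem $\min\{f(x) : x \in F\}$ with
$F \subseteq \R^n$ and $f\colon\R^n\to\R$, for example a mixed-integer
program (MIP).
A solver can support its answer by a certificate that is checked by a
separate program, as in~\cite{VIPR}.
The delicate steps in a certificate are those that discard feasible
solutions, such as symmetry handling: two reductions may each keep an
optimal solution and still remove all of them together.

Bogaerts, Gocht, McCreesh, and Nordstr\"om~\cite{BGMN} resolve this for
binary programs by fixing an order on the solutions.
Their \emph{dominance-based strengthening rule} discards a solution if a
witness maps it to one that is strictly better in this order and no worse in
the objective.
Van Doornmalen, Eifler, Gleixner, and Hojny~\cite{DEGH} extend the system to
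continuous and unbounded variables.
They also let the order follow a branching tree, which accommodates the
node-dependent variable orders of~\cite{Ostrowski,DH}.
Their main result is that the extended system is sound.
Its substance is the theorem on the dominance rule~\cite[Thm.~7]{DEGH}, as
the other rules are routine once the order is known to be transitive.

The proof in~\cite{DEGH}, the only one we know of in this generality, has two
parts.
The first establishes three transitivity properties, each by going through
three ways in which the paths of three solutions can
split~\cite[Lems.~3 and~4]{DEGH}.
The second repairs a discarded solution repeatedly and shows that this
process stops, by extracting an infinite subsequence that is compared at one
node and studying the first coordinate that decides infinitely many
comparisons.
For binary variables, the second part is not needed, since one can pick an
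extremal element of a finite set; see~\cite[Prop.~14]{BGMN} and
Ko{\l}odziejczyk and Thapen~\cite[Prop.~3 and Sec.~7]{KT}.
A dominance step for integer variables is part of the verified constraint
programming checker in~\cite{CROC}.

Our strategy is to make the extremal argument of~\cite{BGMN,KT} available in
the full setting of~\cite{DEGH}.
The one new observation is that each solution can be evaluated \emph{at its
own leaf}, whichever solution it is compared with.
After that, the tree plays no role in the order.
We then divide by the step size of the order and round, a standard device in
termination analysis, see, e.g., Leike and Heizmann~\cite[Lem.~3.9]{LH}.
Sec.~\ref{sec:trees} recalls the definitions and carries out these two steps.
Sec.~\ref{sec:rules} proves the dominance theorem and states the soundness of
the whole system, and Sec.~\ref{sec:outlook} notes a generalization.
The complete proof of the dominance theorem consists of
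Lems.~\ref{lem:key} and~\ref{lem:rank} and the paragraph after
Thm.~\ref{thm:dominance}.
The routine rules are checked in the appendix, so that no result is
imported from elsewhere.

\section{Trees, Keys, and Validity}
\label{sec:trees}

Defs.~\ref{def:tree}--\ref{def:valid} are those of~\cite{DEGH}, whose
notation and labels we keep.
A constraint is any subset of~$\R^n$, and $\bigcap\core$ is the set of points
that satisfy all constraints in a family~$\core$.
A list $\tau=(i_1,\dots,i_k)$ of signed indices in $\{\pm1,\dots,\pm n\}$
also denotes the map $\R^n\to\R^k$ with $\tau(x)_j=\sgn(i_j)\,x_{|i_j|}$.

\begin{definition}
  \label{def:tree}
  A \emph{$\core$-consistent branching tree} is a tuple
  $\tree=(V,E,B,\sigma)$ with the following properties:
  \begin{enumerate}[label={(T\arabic*)},ref={T\arabic*},leftmargin=*]
  \item\label{T:finite}
    $(V,E)$ is a finite arborescence with root $r$.
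  \item\label{T:root}
    Every node $v$ carries a set $B_v\subseteq\R^n$, where $B_r=\R^n$.
  \item\label{T:cover}
    If $u$ is not a leaf, the sets $B_v$ of its children cover
    $\bigcap\core$.
  \item\label{T:list}
    Every node $v$ carries a list $\sigma_v$ of $\ell_v\in\{0,\dots,n\}$
    signed indices with distinct absolute values.
  \item\label{T:prefix}
    If $v$ is a child of $u$, then $\sigma_u$ is a prefix of $\sigma_v$.
  \item\label{T:bounded}
    Every coordinate of every map $\sigma_v$ is bounded above on
    $\bigcap\core$.
  \item\label{T:disjoint}
    If $v\neq w$ are children of $u$, then
    $\sigma_u(B_v)\cap\sigma_u(B_w)=\emptyset$.
  \end{enumerate}
\end{definition}
At each inner node, a point $x\in\bigcap\core$ lies in $B_v$ for at least one
child~$v$ by~\eqref{T:cover}, and for at most one by~\eqref{T:disjoint}.
Following these children from the root traces a path that ends in a leaf,
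written $\leaf(x)$.
The last node shared by the paths of $x$ and $y$ is their \emph{deepest
common node} $\dcn(x,y)$.

\begin{definition}
  \label{def:order}
  Let $\epsilon>0$.
  For $a,b\in\R^k$, write $a\egt b$ if there is an index $i$ with
  $a_i\geq b_i+\epsilon$ and $a_j=b_j$ for all $j<i$.
  Write $a\egeq b$ if $a=b$ or $a\egt b$.
  For a $\core$-consistent branching tree $\tree$, points
  $x,y\in\bigcap\core$, and $v=\dcn(x,y)$, set
  \[
    x\tgeq y :\Leftrightarrow \sigma_v(x)\egeq\sigma_v(y),
    \qquad
    x\tgt y :\Leftrightarrow \sigma_v(x)\egt\sigma_v(y).
  \]
\end{definition}
These relations are awkward to work with because $v$ depends on both points.
To remove this dependence, we define the \emph{key} and the \emph{rank} of
$x\in\bigcap\core$ as
\[
  \kappa(x)\coloneqq\big(\sigma_{\leaf(x)}(x),0,\dots,0\big)\in\R^n,
  \qquad
  \rho(x)\coloneqq\big\lfloor\kappa(x)/\epsilon\big\rfloor\in\Z^n,
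\]
with rounding applied to each entry.
Ranks are compared in the usual lexicographic order~$\lexgeq$.
The same position in two keys may hold different variables, but this can only
happen after the comparison has been decided:

\begin{lemma}
  \label{lem:key}
  Let $\tree$ be $\core$-consistent, $\epsilon>0$, and
  $x,y\in\bigcap\core$. Then
  \[
    x\tgeq y \Leftrightarrow \kappa(x)\egeq\kappa(y),
    \qquad
    x\tgt y \Leftrightarrow \kappa(x)\egt\kappa(y).
  \]
\end{lemma}
\begin{proof}
  Let $v=\dcn(x,y)$.
  By~\eqref{T:prefix}, the two keys begin with $\sigma_v(x)$ and
  $\sigma_v(y)$.
  If $v$ is a leaf, both continue with zeros.
  Otherwise, $x$ and $y$ proceed to different children of $v$, so
  $\sigma_v(x)\neq\sigma_v(y)$ by~\eqref{T:disjoint}.
  In neither case do the remaining entries affect the comparison.
  \qed
\end{proof}

\begin{lemma}
  \label{lem:rank}
  Let $\tree$ be $\core$-consistent and $\epsilon>0$.
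  \begin{enumerate}[label={(\alph*)},leftmargin=*]
  \item The relation $\tgeq$ is reflexive and transitive on $\bigcap\core$.
  \item If $x\tgeq y$, then $\rho(x)\lexgeq\rho(y)$.
    If $x\tgt y$, then $\rho(x)\lexgt\rho(y)$.
  \item Every nonempty $S\subseteq\bigcap\core$ contains a point of largest
    rank.
  \end{enumerate}
\end{lemma}
\begin{proof}
  By Lem.~\ref{lem:key}, we may compare keys.
  (a)~Reflexivity is clear.
  If $a\egt b$ at index~$i$ and $b\egt c$ at index~$j$, then $a\egt c$ at
  index~$\min\{i,j\}$.
  (b)~Equal entries stay equal when rounded, and $s\geq t+\epsilon$ implies
  $\lfloor s/\epsilon\rfloor>\lfloor t/\epsilon\rfloor$.
  (c)~The entries of $\rho$ are integers, bounded above by~\eqref{T:finite}
  and~\eqref{T:bounded}.
  So we can maximize the first entry over~$S$, the second over the
  maximizers, and so on.
  \qed
\end{proof}

A state of the proof system is a \emph{configuration} $\config$.
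It consists of families $\core$ and $\derived$ of \emph{core} and
\emph{derived} constraints, an objective $g\colon\R^n\to\R$, a bound
$z\in\R\cup\{\infty\}$, a tree, and a step size.
The invariant to be maintained is the following.

\begin{definition}
  \label{def:valid}
  A configuration $\config$ is \emph{$(F,f)$-valid} if:
  \begin{enumerate}[label={(V\arabic*)},ref={V\arabic*},leftmargin=*]
  \item\label{V:tree}
    $\epsilon$ is positive and $\tree$ is a $\core$-consistent branching
    tree.
  \item\label{V:bound}
    Either $z=\infty$, or $f(x)\leq z$ for some $x\in F$.
  \item\label{V:core}
    For each $\hat z<z$, the set $\{x\in F: f(x)\leq\hat z\}$ is nonempty
    exactly when $\{x\in\bigcap\core: g(x)\leq\hat z\}$ is.
  \item\label{V:derived}
    Each $x\in\bigcap\core$ with $g(x)<z$ has a \emph{representative}, by
    which we mean a point $y\in\bigcap(\core\cup\derived)$ with $y\tgeq x$
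    and $g(y)\leq g(x)$.
  \end{enumerate}
\end{definition}

\section{Soundness of the Transition Rules}
\label{sec:rules}

A certificate is a finite sequence of configurations, each obtained from its
predecessor by one of eleven rules.
We begin with the rule that carries the difficulty.

\runin{Dominance-based strengthening rule.}
A constraint $C$ may be derived if a witness~$\omega$ strictly improves every
point that $C$ cuts off.
The improved point has to satisfy the core constraints only.
This is~\cite[Thm.~7]{DEGH}:

\begin{theorem}
  \label{thm:dominance}
  Suppose that $\config$ is $(F,f)$-valid, and that $C\subseteq\R^n$ and
  $\omega\colon\R^n\to\R^n$ satisfy
  \begin{equation}
    \label{eq:dominance}
    \omega(y)\in\bigcap\core,\qquad
    \omega(y)\tgt y,\qquad
    g(\omega(y))\leq g(y)
  \end{equation}
  for all $y\in\bigcap(\core\cup\derived)$ with $y\notin C$.
  Then $(\core,\derived\cup\{C\},g,z,\tree,\epsilon)$ is $(F,f)$-valid.
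\end{theorem}
\begin{proof}
  Only~\eqref{V:derived} involves $\derived$.
  Let $x\in\bigcap\core$ with $g(x)<z$.
  By~\eqref{V:derived} and Lem.~\ref{lem:rank}(c), $x$ has a
  representative~$y$ of largest rank in the given configuration.
  It suffices to show $y\in C$.
  If $y\notin C$, then~\eqref{eq:dominance} gives $\omega(y)\in\bigcap\core$
  and $g(\omega(y))\leq g(y)<z$.
  Hence $\omega(y)$ has a representative~$y'$, and
  \[
    y'\tgeq\omega(y)\tgt y\tgeq x,
    \qquad
    g(y')\leq g(\omega(y))\leq g(y)\leq g(x).
  \]
  By Lem.~\ref{lem:rank}(a), $y'$ is a representative of $x$.
  By Lem.~\ref{lem:rank}(b), its rank exceeds that of~$y$, a contradiction.
  \qed
\end{proof}

Both features of the rank have a purpose.
Without rounding, a maximum need not exist, since constraints need not be
closed.
And a single integer cannot replace the vector.
Indeed, for $\bigcap\core=\{x\in\Z^2:x\leq0\}$, $\epsilon=1$, and one node
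with $\sigma_r=(1,2)$, the points $(0,-m)$, $m\geq1$, form an infinite chain
between $(-1,0)$ and $(0,0)$.

\runin{Remaining rules.}
For a family $\assumed$ of constraints, let
$[\assumed\imp C]\coloneqq(\R^n\setminus\bigcap\assumed)\cup C$.
The other rules of~\cite{DEGH} modify a configuration $\config$ as follows.
\begin{enumerate}[label={(R\arabic*)},ref={R\arabic*},leftmargin=3em]
\item\label{R:implic}
  \emph{Implicational derivation.}
  Add $[\assumed\imp C]$ to $\derived$ if $C$ contains every
  $y\in\bigcap(\core\cup\derived\cup\assumed)$ with $g(y)<z$.
\item\label{R:resolution}
  \emph{Resolution.}
  Add $[(\assumed_1\cup\assumed_2)\imp(C_1\cup C_2)]$ to $\derived$ if
  $\core\cup\derived$ contains $[(\assumed_i\cup\{A_i\})\imp C_i]$ for
  $i=1,2$, and $\bigcap(\core\cup\derived)\subseteq A_1\cup A_2$.
\item\label{R:bound}
  \emph{Objective bound update.}
  Replace $z$ by $g(x)$ for some $x\in\bigcap\core$ with $g(x)<z$.
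\item\label{R:objective}
  \emph{Objective function update.}
  Replace $g$ by a function that agrees with it on $\bigcap\core$.
\item\label{R:redundance}
  \emph{Redundance-based strengthening.}
  Add $C$ to $\derived$ if some $\omega\colon\R^n\to\R^n$ satisfies
  $\omega(y)\in\bigcap(\core\cup\derived\cup\{C\})$, $\omega(y)\tgeq y$, and
  $g(\omega(y))\leq g(y)$ for all $y\in\bigcap(\core\cup\derived)$ with
  $y\notin C$.
\item\label{R:epsilon}
  \emph{Epsilon shrinkage.}
  Replace $\epsilon$ by some $\epsilon'$ with $0<\epsilon'<\epsilon$.
\item\label{R:transfer}
  \emph{Transfer.}
  Move a constraint from $\derived$ to $\core$.
\item\label{R:deletion}
  \emph{Deletion.}
  Replace $\derived$ by a subset and $\core$ by $\core'$, where
  (a)~$\core'=\core$; or
  (b)~$\core'=\core\setminus\{C\}$ and $\bigcap\core'\subseteq C$; or
  (c)~$\core'=\core\setminus\{C\}$, all lists $\sigma_v$ are empty, and
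  \eqref{R:redundance} derives $C$ from
  $(\core',\emptyset,g,z,\tree,\epsilon)$.\footnote{%
    Case~(c) uses $\tgeq$ on $\bigcap\core'$, which Def.~\ref{def:order}
    provides only if $\tree$ is $\core'$-consistent.
    We therefore read this as part of the premise.
    It does not follow from the lists being empty: a root with a single
    child $v$ and $B_v=C$ can violate~\eqref{T:cover} for~$\core'$.
    The reading costs nothing, because a tree with empty lists induces the
    same relations as the one-node tree with the empty list, which is
    consistent for every core and can be used in its place.}
\item\label{R:tree}
  \emph{Tree exchange.}
  If $\derived=\emptyset$, replace $\tree$ by any $\core$-consistent
  branching tree.
\item\label{R:dimension}
  \emph{Dimension extension.}
  Replace each constraint in $\core$ and $\derived$ and each $B_v$ by its
  product with~$\R$, and let $g$ ignore the new variable.
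  The pair $(F,f)$ stays in its original space.
\end{enumerate}
Of our two lemmas, these rules need only Lem.~\ref{lem:rank}(a).
The direct checks, which are essentially those of~\cite{DEGH}, are given in
Sec.~\ref{sec:technical}.

\begin{theorem}
  \label{thm:routine}
  Each of the rules \eqref{R:implic}--\eqref{R:dimension} preserves
  $(F,f)$-validity.
\end{theorem}

\runin{Certificates.}
Let $F=\bigcap\mathcal{F}$ for a family $\mathcal{F}$ of constraints.
A certificate starts from $(\mathcal{F},\emptyset,f,\infty,\tree^0,1)$, where
$\tree^0$ has one node and the empty list.
It is complete once the empty constraint has been derived:

\begin{corollary}
  \label{cor:sound}
  Every configuration of a certificate is $(F,f)$-valid.
  If an $(F,f)$-valid configuration has $\emptyset\in\derived$, then
  $F=\emptyset$ in case $z=\infty$, and $\min\{f(x):x\in F\}=z$ otherwise.
\end{corollary}
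\begin{proof}
  In the first configuration, \eqref{V:tree}--\eqref{V:core} hold by
  definition and each point of $F$ represents itself.
  Thms.~\ref{thm:dominance} and~\ref{thm:routine} carry validity along the
  sequence.
  If $\emptyset\in\derived$, there are no representatives, so $g\geq z$ on
  $\bigcap\core$ by~\eqref{V:derived}, and $f\geq z$ on $F$
  by~\eqref{V:core}.
  For $z=\infty$ this means $F=\emptyset$.
  For $z<\infty$, the value $z$ is attained by~\eqref{V:bound}.
  \qed
\end{proof}

\section{Outlook}
\label{sec:outlook}

The proof of Thm.~\ref{thm:dominance} never uses that the entries of
$\sigma_v(x)$ are signed variables.
Condition~\eqref{T:list} can thus be dropped in favor of arbitrary maps
$\sigma_v\colon\R^n\to\R^{\ell_v}$, if~\eqref{T:prefix} is taken to mean that
$\sigma_u(x)$ is a prefix of $\sigma_v(x)$ for all~$x$.
The only change is to pad the keys to length $\max_v\ell_v$.
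This admits repeated indices, linear forms, and nonlinear functions, and it
confirms for the prefix relation the first extension proposed
in~\cite[Sec.~5]{DEGH}.

We have not revisited how particular MIP techniques are encoded in the
system~\cite[Sec.~4]{DEGH}, nor the question raised in~\cite[Sec.~5]{DEGH} of
refining the tree while solving.
For the latter, Lem.~\ref{lem:key} may be a useful starting point, as it
shows that a change of the tree affects the order only through the keys.

\begin{thebibliography}{8}

\bibitem{BGMN}
Bogaerts, B., Gocht, S., McCreesh, C., Nordstr\"om, J.:
Certified dominance and symmetry breaking for combinatorial optimisation.
J. Artif. Intell. Res. \textbf{77}, 1539--1589 (2023)

\bibitem{VIPR}
Cheung, K.K.H., Gleixner, A., Steffy, D.E.:
Verifying integer programming results.
In: IPCO 2017. LNCS, vol.~10328, pp.~148--160. Springer (2017)

\bibitem{CROC}
Demirovi\'c, E., Flippo, M., Marijnissen, I., Pit-Claudel, C.:
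Sound and complete proof certification of constraint programming solvers.
arXiv:2612.38733 (2026)

\bibitem{DEGH}
van Doornmalen, J., Eifler, L., Gleixner, A., Hojny, C.:
A proof system for certifying symmetry and optimality reasoning in integer
programming.
arXiv:2311.03877 (2023)

\bibitem{DH}
van Doornmalen, J., Hojny, C.:
A unified framework for symmetry handling.
arXiv:2211.01295 (2022)

\bibitem{KT}
Ko{\l}odziejczyk, L.A., Thapen, N.:
The strength of the dominance rule.
arXiv:2406.13657 (2024)

\bibitem{LH}
Leike, J., Heizmann, M.:
Ranking templates for linear loops.
Log. Methods Comput. Sci. \textbf{11}(1) (2015). arXiv:1503.00193

\bibitem{Ostrowski}
Ostrowski, J.:
Symmetry in Integer Programming.
Ph.D. thesis, Lehigh University (2009)

\end{thebibliography}

\appendix

\section{Technical Proofs}
\label{sec:technical}

\subsubsection*{Proof of Thm.~\ref{thm:routine} (Remaining Rules)}

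Let $K=\bigcap\core$ and $L=\bigcap(\core\cup\derived)$ for the given valid
configuration, and let $K'$ and $L'$ be these sets after the step.
The path of a point is determined by the sets $B_v$, so changing the core
does not change how two points of $K\cap K'$ compare.
For each rule, the conditions that we do not mention are unaffected.

\runin{Rules \eqref{R:implic}, \eqref{R:resolution}, and
  \eqref{R:redundance}.}
Let $x\in K$ with $g(x)<z$ have the representative $y$ before the step.
Then $y\in L$ and $g(y)<z$.
In~\eqref{R:implic}, $y$ satisfies the new constraint by the premise.
The same holds in~\eqref{R:resolution}: we have $y\in A_i$ for some~$i$, so
$y\in\bigcap(\assumed_1\cup\assumed_2)$ implies $y\in C_i$.
In~\eqref{R:redundance}, we keep $y$ if $y\in C$.
Otherwise, $\omega(y)\in L'$ represents $x$ by Lem.~\ref{lem:rank}(a).

\runin{Rules \eqref{R:bound} and \eqref{R:objective}.}
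In~\eqref{R:bound}, the old~\eqref{V:core} with $\hat z=g(x)$ gives the
new~\eqref{V:bound}, and lowering $z$ weakens~\eqref{V:core}
and~\eqref{V:derived}.
For~\eqref{R:objective}, note that Def.~\ref{def:valid} evaluates $g$ only
on~$K$.

\runin{Rules \eqref{R:epsilon} and \eqref{R:tree}.}
Both premises ensure~\eqref{V:tree}.
In~\eqref{R:epsilon}, representatives are kept, since $a\egeq b$ implies
$a\succeq_{\epsilon'}b$.
In~\eqref{R:tree}, each point of $K$ represents itself.

\runin{Rule \eqref{R:transfer}.}
Here $L'=L\subseteq K'\subseteq K$.
Conditions~\eqref{T:cover}, \eqref{T:bounded}, and~\eqref{V:derived} pass
from $K$ to its subset~$K'$.
A point of $K$ with objective value at most $\hat z<z$ has a representative,
which lies in $K'$ and also has value at most~$\hat z$.
Together with $K'\subseteq K$, this gives~\eqref{V:core}.

\runin{Rule \eqref{R:deletion}.}
Here $K\subseteq K'$ and $L\subseteq L'$.
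In cases (a) and~(b) we have $K'=K$, and all conditions persist.
In case~(c), \eqref{V:tree} is part of the premise.
For $x\in K'$, let $x'=x$ if $x\in C$ and $x'=\omega(x)$ otherwise.
Then $x'\in K$, $x'\tgeq x$, and $g(x')\leq g(x)$.
Together with $K\subseteq K'$, this gives~\eqref{V:core}.
If $g(x)<z$, an old representative of $x'$ represents $x$ by
Lem.~\ref{lem:rank}(a), which gives~\eqref{V:derived}.

\runin{Rule \eqref{R:dimension}.}
Here $K'=K\times\R$ and $L'=L\times\R$.
The objective, the maps $\sigma_v$, and membership in the branching sets do
not depend on the new variable.
Hence \eqref{V:tree}--\eqref{V:core} persist, and $(y,t)$ represents $(x,t)$
whenever $y$ represents~$x$.
\qed

\end{document}
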